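# Volt/VAR Control with Load Over-Satisfaction: Exact Relaxation on Uniform Four-Terminal Meshes and Logarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Farivar, Clarke, Low and Chandy proved that inverter VAR control on a radial network has an exact convex relaxation when loads may be over-satisfied. We keep the over-satisfaction hypothesis and strengthen their theorem in two ways. First, the network may contain any number of meshes, without phase shifters. Each mesh must have a uniform $x/r$ ratio and at most four terminals, meaning buses with an injection, a voltage limit or cost, or a connection to another part of the network. Lines in meshes have no flow limits. The number four cannot be raised to five. Second, on these networks, which include all radial ones, accuracy $\varepsilon$ is reached in parallel time $O(\log(nU/\varepsilon))$ in a real-arithmetic model. Here $n$ is the number of lines and $U$ bounds the data. The number of processors is polynomial in $n$ and independent of $U$ and $\varepsilon$.

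## I. INTRODUCTION

Solar output changes much faster than capacitor banks and tap changers can follow, so inverter set-points must be recomputed often. Each computation is a nonconvex optimal power flow problem. Theorem 1 of [1] shows that a second-order cone relaxation solves it on a radial network if loads may be over-satisfied. We ask how much of this survives when loops are closed, and how quickly the solution can be computed.

On radial networks, exactness is now known under several other conditions [2], [3], [4]. Some condition is needed, since feasibility is NP-hard on stars [5]. For meshed networks, [6] and [7] obtain exactness by installing phase shifters, and [6] uses one on each line outside a spanning tree. Results without phase shifters cover resistive networks [8] and problems with suitable sign patterns [9]. The closest earlier result is [10], which treats lossless networks whose cycles are edge-disjoint triangles.

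As for speed, the standard bound for interior-point methods is $O(\sqrt n\log(nU/\varepsilon))$ successive Newton steps [11]. On networks of small treewidth the total work can be made nearly linear, but the algorithm still follows the central path in short steps [12]. Discretization methods [13], [14] can be parallelized, but their size is polynomial in $1/\varepsilon$.

In this paper we describe a class of lossy meshed networks that contains every radial network (Section II). In Section III we prove exactness on this class and show that its limit of four terminals per mesh is sharp. In Section IV we give an algorithm with logarithmic parallel time whose total work grows only logarithmically in $1/\varepsilon$. To our knowledge, this combination is new even for radial networks. We do not remove the over-satisfaction hypothesis.

## II. PROBLEM FORMULATION

As in [1], we fix the slow controls and consider one fast time slot. For complex numbers, $a\preceq b$ means that the inequality holds for both the real and the imaginary parts.

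### A. Network model

The network is a connected graph with $n$ lines. Line $e$ has impedance $z_e=r_e+\mathrm ix_e$, with $r_e>0$ and $x_e\ge0$. A *block* is either a maximal 2-connected subgraph, called a mesh, or a line that lies on no cycle.

A bus is *passive* if it belongs to only one block, injects no current, and has no voltage limit or cost. All other buses, including the substation bus $0$, are *terminals*. The incidence graph of blocks and terminals is a tree.

**Assumption A.** Each block has at most four terminals, and all its lines have the same ratio $x_e/r_e$.

The ratio may differ between blocks. A block may have any size and topology. Every radial network satisfies Assumption A, whatever its impedances.

### B. Power flow equations

Let $\varphi_\beta\in[0,\pi/2)$ be the impedance angle in block $\beta$. The admittance matrix of the block is $e^{-\mathrm i\varphi_\beta}$ times a Laplacian with weights $1/|z_e|$. Eliminating the passive buses takes a Schur complement, which is again a Laplacian with nonnegative weights [15]. Call these weights $b^\beta_{jk}$, with $b^\beta_{jj}=0$.

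For terminal voltage phasors $V$, the power that terminal $j$ sends into the network is

$$S_j=\sum_{\beta\ni j}S_j^\beta,\qquad S_j^\beta=e^{\mathrm i\varphi_\beta}\sum_k b^\beta_{jk}\,(v_j-W^\beta_{jk}),\tag{1}$$

where

$$v_j=|V_j|^2,\qquad W^\beta_{jk}=V_j\overline{V_k}.\tag{2}$$

The total line loss is $\sum_j\operatorname{Re}S_j$.

### C. VVC optimization problem

Let $s_j$ be the scheduled generation minus the demand at terminal $j$. The Volt/VAR control (VVC) problem is

$$\min_{V,s}\quad J=\sum_j\big(\operatorname{Re}S_j+\alpha_jv_j+\operatorname{Re}(\kappa_js_j)\big)\tag{3}$$

subject to (1), (2) and

$$\underline v_j\le v_j\le\overline v_j,\qquad \underline s_j\preceq s_j\preceq\overline s_j,\tag{4}$$

$$S_j\preceq s_j.\tag{5}$$

Here $\underline v_j>0$, and lower and upper limits may coincide. Thus (4) models fixed solar output, inverter VAR ranges, the current capacitor settings and the substation voltage. Inequality (5) permits over-satisfaction. The weights $\alpha_j$ are the conservation voltage reduction terms of [1], and the prices $\kappa_j\in\mathbb C$ are zero there.

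As in the relaxed problem of [1], the demand bounds are constants and there are no line flow limits. We write $J^*$ for the optimal value, with $J^*=\infty$ if the problem is infeasible.

## III. FAST-TIMESCALE CONTROL: EXACT RELAXATION

Replace (2) by the following constraint on Hermitian matrices of order at most four:

$$W^\beta\ \text{is positive semidefinite},\qquad W^\beta_{jj}=v_j.\tag{6}$$

The resulting *relaxed problem* is convex. For a block consisting of one line $(j,k)$, set $\ell=(v_j+v_k-2\operatorname{Re}W_{jk})/|z|^2$. Then

$$v_j\ell-|S_j^\beta|^2=\det W/|z|^2,$$

so on a radial network this is the relaxation of [1].

**Theorem 1.** *Under Assumption A, every feasible point of the relaxed problem can be replaced by a feasible point of (1)–(5) with the same $v$, the same $s$ and no larger loss. Hence the two optimal values agree. Moreover, the values $(v,s,S)$ of every optimal relaxed solution are those of an optimal solution of (1)–(5).*

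The proof treats each block separately.

**Lemma 1.** *Let $b$ be a symmetric nonnegative matrix of order at most four with zero diagonal, and put $\sigma_j(X)=\sum_kb_{jk}X_{jk}$. For every positive semidefinite $W$ there is a vector $V$ such that, for all $j$,*

$$|V_j|^2=W_{jj},\qquad \sigma_j(VV^*)-\sigma_j(W)\in[0,\infty).\tag{7}$$

*Proof:* Adding indices with zero weights, we may assume that the order is four. We may also assume that $W$ is positive definite and that $b_{jk}>0$ for $j\ne k$. The general case follows by taking limits, since $V$ stays bounded and (7) is a closed condition.

Maximize $\sum_j\operatorname{Re}\sigma_j(X)$ over positive semidefinite $X$ satisfying

$$X_{jj}=W_{jj},\quad \operatorname{Im}\sigma_j(X)=\operatorname{Im}\sigma_j(W),\quad \operatorname{Re}\sigma_j(X)\ge\operatorname{Re}\sigma_j(W).$$

A maximizer $\hat X$ exists by compactness, and it suffices to show that it has rank one. As in [8], we do this by bounding the rank of a dual matrix.

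The displayed constraints are affine and hold at the positive definite matrix $W$, so Lagrange multipliers exist. Thus there are $\gamma_j\in\mathbb R$ and $\nu_j\in\mathbb C$, with $\operatorname{Re}\nu_j\ge1$, such that $\hat X$ minimizes

$$\sum_j\gamma_jX_{jj}-\sum_j\operatorname{Re}\big(\nu_j\sigma_j(X)\big)=\sum_{j,k}A_{jk}X_{jk}$$

over the whole positive semidefinite cone. Here

$$A_{jj}=\gamma_j,\qquad A_{jk}=-\tfrac12b_{jk}G_{jk}\ \ (j\ne k),\qquad G_{jk}=\nu_j+\overline{\nu_k}.$$

Hence $A$ is positive semidefinite, the minimum is zero, and $\operatorname{rank}\hat X\le4-\operatorname{rank}A$. We show that $\operatorname{rank}A\ge3$.

The Hermitian matrix $G$ has rank at most two, so its principal minor on any three distinct indices $j,k,l$ vanishes. This gives

$$2\operatorname{Re}(G_{jk}G_{kl}G_{lj})=G_{jj}|G_{kl}|^2+G_{kk}|G_{lj}|^2+G_{ll}|G_{jk}|^2-G_{jj}G_{kk}G_{ll}.$$

We have $|G_{kl}|^2\ge(\operatorname{Re}\nu_k+\operatorname{Re}\nu_l)^2\ge G_{kk}G_{ll}$, so the right side is positive. Therefore

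$$\operatorname{Re}(A_{jk}A_{kl}A_{lj})<0\quad\text{for all distinct } j,k,l.\tag{8}$$

Suppose that $\operatorname{rank}A\le2$. Then $A_{jk}=a_j^*a_k$ for some $a_j\in\mathbb C^2$. These vectors are nonzero because the off-diagonal entries of $A$ are nonzero. Write

$$\frac{a_ja_j^*}{\|a_j\|^2}=\frac12\begin{pmatrix}1+u_{j3}&u_{j1}-\mathrm iu_{j2}\\u_{j1}+\mathrm iu_{j2}&1-u_{j3}\end{pmatrix},$$

where $u_j\in\mathbb R^3$ is a unit vector. Taking the trace of a product of three such matrices gives the standard Bloch-sphere identity

$$\frac{4\operatorname{Re}(A_{jk}A_{kl}A_{lj})}{A_{jj}A_{kk}A_{ll}}=1+u_j\cdot u_k+u_k\cdot u_l+u_l\cdot u_j .$$

Sum over the four triples. By (8), the sum of the left sides is negative. Each pair lies in two triples, so the sum of the right sides is $\|u_1+u_2+u_3+u_4\|^2\ge0$. This is a contradiction. ∎

*Proof of Theorem 1:* Apply Lemma 1 to each $W^\beta$ to obtain a vector $V^\beta$. Blocks that share a terminal give it the same voltage magnitude. Their incidence graph is a tree, so we can multiply the vectors $V^\beta$ by unit complex numbers, working outward from bus $0$, until they agree at all shared terminals. This yields one vector $V$.

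By (1) and (7), each $S_j^\beta$ decreases by a nonnegative multiple of $e^{\mathrm i\varphi_\beta}\succeq0$. Thus (4) and (5) still hold and the loss does not increase.

Since $\cos\varphi_\beta>0$, the loss strictly decreases if any $S_j^\beta$ changes. At a relaxed optimum this is impossible, which proves the last claim. ∎

The construction leaves $(v,s)$ unchanged, so Theorem 1 also holds with any additional constraints or costs on $(v,s)$. Current limits on lines outside the meshes may be added as well, because for such a line (7) can only increase $\operatorname{Re}W_{jk}$.

**Proposition 1.** *For every ratio $x/r>\sqrt3$ there is a ring of five terminals with that ratio for which the relaxed problem is feasible and (1)–(5) is infeasible.*

*Proof:* Let $\varphi\in(\pi/3,\pi/2)$ be the impedance angle. For $t\ge1$ put $\nu_j=t^{-j}e^{\mathrm i\varphi}$ for $j=1,\dots,5$, and $\nu_6=\nu_1$. Let $G_j=\nu_j+\overline{\nu_{j+1}}$ and $\psi_j=\arg G_j\in(-\pi/2,\pi/2)$.

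The sum $\sum_j\psi_j$ is zero at $t=1$ and tends to $3\varphi>\pi$ as $t\to\infty$. Fix $t>1$ at which it equals $\pi$. Give line $(j,j+1)$ the impedance $|G_j|e^{\mathrm i\varphi}$, and fix every $v_j$ at $1$.

If $V_j\overline{V_{j+1}}=e^{\mathrm i\theta_j}$, then (1) gives

$$\sum_jt^{-j}\operatorname{Re}S_j=\text{constant}-\sum_j\cos(\theta_j+\psi_j).\tag{9}$$

The five angles $\theta_j+\psi_j$ sum to $\pi$ modulo $2\pi$. If one of their cosines is nonpositive, the cosines sum to at most $4<5\cos(\pi/5)$. Otherwise the angles can be taken in $(-\pi/2,\pi/2)$, with sum $\pm\pi$. By strict concavity of the cosine there, (9) has exactly two minimizers $V^\pm$ up to rotation, given by $\theta_j+\psi_j=\pm\pi/5$ for all $j$.

Fix $\operatorname{Re}s_j$ at the average of $\operatorname{Re}S_j(V^+)$ and $\operatorname{Re}S_j(V^-)$, and take $\operatorname{Im}s_j$ large. The average of the two rank-one matrices is feasible for the relaxed problem.

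A vector satisfying (5) must minimize (9), with equality in every real-power constraint. This forces $\operatorname{Re}S_1(V^+)=\operatorname{Re}S_1(V^-)$. However,

$$S_1(V^+)-S_1(V^-)=-2\mathrm i\,e^{\mathrm i\varphi}\sin(\pi/5)\big(1/G_1-1/\overline{G_5}\big).$$

The real part is $2t\sin(\pi/5)\,[h(t^{-1})-h(t^{-4})]$, where

$$h(\rho)=\frac{\sin2\varphi}{\rho+\rho^{-1}+2\cos2\varphi}.$$

This function is strictly increasing on $(0,1)$, so the real part is nonzero. ∎

## IV. FAST-TIMESCALE CONTROL: PARALLEL SOLUTION

We use a parallel random-access machine with concurrent reads and writes. Arithmetic operations, comparisons, square roots and logarithms of real numbers take unit time. In this model, $p^2$ processors find the minimum of $p$ numbers in constant time.

We allow polynomial-time preprocessing that depends only on the graph, the impedances and the set of terminals. It is therefore shared by all time slots. Let $U\ge2$ bound the absolute values of $b_{jk}^\beta$, $\alpha_j$, $\kappa_j$, $1/\underline v_j$ and the limits in (4).

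**Theorem 2.** *Let Assumption A hold and let $0<\varepsilon<1$. There is a deterministic algorithm on $n^{O(1)}$ processors with the following properties.*

*(a) In time $O(\log(nU/\varepsilon))$ it either correctly reports that (1)–(5) is infeasible, or returns $(V,s)$ satisfying (1), (2) and (4) exactly, with*

$$S_j\preceq s_j+\varepsilon(1+\mathrm i)\ \text{ for all }j,\qquad J\le J^*+\varepsilon .$$

*(b) Suppose we are given $\mu\in(0,1]$ such that some feasible point has $S_j\preceq s_j-\mu(1+\mathrm i)$ for all $j$. Then in time $O(\log(nU/(\varepsilon\mu)))$ it returns an exactly feasible point with $J\le J^*+\varepsilon$.*

The algorithm is a barrier method that changes the path parameter by a large factor at each step. The next point on the path is found by one dynamic program, on grids adapted to the current Hessian. Combining a proximity bound with repeated discretization is an idea from separable convex optimization [16]. Dynamic programming on fixed grids was applied to power flow in [14].

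### A. Sparse barrier formulation

If terminal $j$ lies in blocks $\beta_1,\dots,\beta_d$, rewrite (5) as

$$T_{j,0}=0,\qquad T_{j,k-1}+S_j^{\beta_k}\preceq T_{j,k},\qquad T_{j,d}\preceq s_j .$$

Replace each real linear inequality $a(\xi)\le0$, here and in (4), by $a(\xi)\le w$ with its own new variable $w\ge0$. Let $\xi$ collect all real variables. Confine them to $[-B,B]$ with $B=20nU^2$. This box contains every feasible relaxed point, with $T$ equal to the partial sums and $w=0$.

We form one *term* $F_t$ for each block and for each linear inequality. It consists of $-\log\det W^\beta$ or $-\log(w-a(\xi))-\log w$, respectively, plus $-\log(B^2-\xi_i^2)$ for each variable involved. There are $m=O(n)$ terms, and $m\ge2$.

Each term is a self-concordant barrier on a bounded domain in $O(1)$ variables, so its Hessian in those variables is positive definite. The sum $F$ is a barrier with parameter $\vartheta=O(m)$.

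Let $\xi^0$ be the point with $W^\beta=I$, $s=0$, $T=0$ and every $w=B/2$. The domain of $F$ contains a ball of radius $\rho=(nU)^{-O(1)}$ around $\xi^0$. Its diameter is at most $D=(nU)^{O(1)}$.

The graph joining variables that share a term has bounded treewidth. To see this, give each block a bag containing its variables. For each terminal $j$, form a path whose $k$th bag contains $s_j$, $T_{j,k-1}$, $T_{j,k}$ and the variables of $\beta_k$. Join that bag to the bag of $\beta_k$. Add a leaf bag for each $w$.

A tree decomposition of width $k$ can be converted into a binary one of logarithmic depth and width at most $3k+2$ [17]. Assign each term to a bag containing its variables, and hang the terms of each bag from it in a balanced binary tree. We obtain a binary hierarchy of *clusters* of terms, of depth $O(\log m)$, whose leaves are single terms.

Let $\partial C$ be the set of variables used both inside and outside cluster $C$. It lies in one bag, so $|\partial C|=O(1)$. The hierarchy is built during preprocessing.

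### B. One long step

Write $f_g(\xi)=g\cdot\xi+F(\xi)$ and let $\xi_g$ be its minimizer. Let $\|\cdot\|_\xi$ be the norm defined by $\nabla^2F(\xi)$, and put $\omega(r)=r-\log(1+r)$. We use the following facts from [11, Ch. 4], in which $r=\|\xi'-\xi\|_\xi$.

- **(F1)** For points of the domain, $(\nabla F(\xi')-\nabla F(\xi))\cdot(\xi'-\xi)\ge r^2/(1+r)$.
- **(F2)** If $r<1$, then $\xi'$ is in the domain, $\|\cdot\|_{\xi'}\le\|\cdot\|_\xi/(1-r)$, and $F(\xi')\le F(\xi)+\nabla F(\xi)\cdot(\xi'-\xi)+\omega(-r)$. The same holds for each $F_t$.
- **(F3)** The gap $f_g(\xi)-\min f_g$ is at least $\omega(\|\xi-\xi_g\|_{\xi_g})$ and at least $\omega(\|\nabla f_g(\xi)\|_\xi^*)$.
- **(F4)** For points of the domain, $\|\nabla F(\xi)\|^*_\xi\le\sqrt\vartheta$ and $\nabla F(\xi)\cdot(\xi'-\xi)\le\vartheta$.

**Lemma 2.** *Let $\xi$ have gap at most $1/50$ for $f_g$, and let $g'=mg$ or $g'=g/m$. A point with gap at most $1/100$ for $f_{g'}$ can be found in time $O(\log m)$ on $m^{O(1)}$ processors.*

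*Proof:* Put $R=3m\vartheta$, $\delta=1/(400R^2)$ and $\eta=\delta/(4m)$.

*Step 1: proximity.* Since $\omega(1/4)>1/50$, (F3) gives

$$\|\xi-\xi_g\|_{\xi_g}\le\tfrac14,\qquad\|\nabla f_g(\xi)\|_\xi^*\le\tfrac14 .$$

One of the gradients $\nabla F(\xi_g)$ and $\nabla F(\xi_{g'})$ is $m$ times the other. Applying (F4) at the point with the smaller gradient gives

$$(\nabla F(\xi_{g'})-\nabla F(\xi_g))\cdot(\xi_{g'}-\xi_g)\le m\vartheta .$$

By (F1), $\|\xi_{g'}-\xi_g\|_{\xi_g}\le m\vartheta+1$. By (F2), the displacement $h^*=\xi_{g'}-\xi$ satisfies

$$\|h^*\|_\xi\le\tfrac43\big(m\vartheta+\tfrac54\big)\le R .$$

*Step 2: local costs.* Let $d=\nabla^2F(\xi)^{-1}\nabla f_{g'}(\xi)$. If $g'=ag$, then $\nabla f_{g'}=a\nabla f_g+(1-a)\nabla F$. Hence $\|d\|_\xi\le m(\tfrac14+\sqrt\vartheta)\le R$.

Put $H_t=\nabla^2F_t(\xi)$ and $\|h\|_t^2=h^{\mathsf T}H_th$, and define the convex functions

$$\Psi_t(h)=F_t(\xi+h)-F_t(\xi)-\nabla F_t(\xi)\cdot h+d^{\mathsf T}H_th,$$

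with value $+\infty$ outside the domain. Their sum is $\Psi(h)=f_{g'}(\xi+h)-f_{g'}(\xi)$. By convexity, its minimum $\Psi^*=\Psi(h^*)$ lies in $[-R^2,0]$.

If $\|u\|_t\le1/2$, then (F2) gives $\Psi_t(u)\le\omega(-1/2)+R/2\le R$. Convexity therefore gives

$$\Psi_t\big((1-\delta)y+e\big)\le(1-\delta)\Psi_t(y)+\delta R\quad\text{whenever }\|e\|_t\le\delta/2.\tag{10}$$

*Step 3: grids.* For a leaf $C$, let $X_C$ be the set of variables of its term. For a cluster with children $C_1,C_2$, let $X_C=\partial C_1\cup\partial C_2$. In both cases $\partial C\subseteq X_C$.

For $y$ indexed by $X_C$, let $|y|_C^2$ be the minimum of $\sum_{t\in C}\|h\|_t^2$ over all extensions $h$ of $y$. Define $|y|_{\partial C}$ in the same way, with only the coordinates in $\partial C$ prescribed. These are Euclidean norms on the respective coordinates, and

$$|y|_{\partial C}\le|y|_C,\qquad |y|_C^2=|y|_{\partial C_1}^2+|y|_{\partial C_2}^2.\tag{11}$$

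Their matrices are computed from the leaves upward by Schur complements of bounded size. The same elimination, followed by back substitution, computes $d$. This takes time $O(\log m)$.

For each $C$, take a grid $\Gamma_C$ such that every $y$ with $|y|_C\le R$ is within distance $\eta$ of $\Gamma_C$ in that norm. A cubic grid in orthonormal coordinates does this with $(R/\eta)^{O(1)}=m^{O(1)}$ points.

*Step 4: dynamic program.* A *labeling* selects $y_C\in\Gamma_C$ for every cluster, subject to

$$|y_C-y_P|_{\partial C}\le2\eta\quad\text{whenever $P$ is the parent of $C$}.$$

Its cost is $\sum_t\Psi_t(y_t)$, summed over the leaves. Rounding the restriction of $(1-\delta)h^*$ to each grid gives a labeling, by (11). By (10), its cost is at most $(1-\delta)\Psi^*+\delta Rm$.

To find a cheapest labeling, tabulate for every $C$ and $y_C$ the least cost of labeling the subtree below $C$. Each entry is a sum of two minima over polynomially many entries of the children. Each level therefore takes constant parallel time. A downward pass recovers the labels.

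*Step 5: removing mismatches.* We construct one vector $h$ from the root downward. At the root $C$, set $h=y_C$ on $X_C$. At any other cluster $C$, the values on $\partial C$ have already been set. Extend them to $X_C$ so as to minimize $|h-y_C|_C$.

A variable belongs to $X_C\setminus\partial C$ only for the smallest cluster that contains all its terms. Each variable is thus set exactly once. By (11), if $P$ is the parent of $C$, then

$$|h-y_C|_C=|h-y_C|_{\partial C}\le|h-y_P|_P+2\eta .$$

The depth is less than $m$, so $\|h-y_t\|_t\le2\eta m=\delta/2$ at every leaf. A second use of (10) gives

$$\Psi\big((1-\delta)h\big)\le(1-\delta)^2\Psi^*+2\delta Rm\le\Psi^*+4\delta R^2=\Psi^*+\tfrac1{100}.$$

We return $\xi+(1-\delta)h$. ∎

### C. Proof of Theorem 2

*Following the path.* Let $L=(nU)^{O(1)}$, with $L\ge1$, bound $|J|$ on the box. Let $\varepsilon'=\varepsilon/(nU)^{c_0}$ for a sufficiently large constant $c_0$. We minimize the linear function

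$$c\cdot\xi=J+\frac{2L+1}{\varepsilon'}\sum w .$$

The point $\xi^0$ minimizes $f_g$ for $g=-\nabla F(\xi^0)$, and $\|g\|_2\le\vartheta/\rho$ by (F4). Use Lemma 2 to divide $g$ by $m$ until $\|g\|_2D\le1/200$.

Then replace $g$ by $\tau c$, where $\tau=1/(200\|c\|_2D)$. The gap of the current point becomes at most $1/100+1/200+1/200=1/50$. Use Lemma 2 to multiply $\tau$ by $m$ until $\tau\ge2\vartheta/\varepsilon'$. By (F3) and (F4), the final point satisfies

$$c\cdot\xi-\inf_{\xi'\in\operatorname{dom}F}c\cdot\xi'\le\big(\vartheta+\tfrac14\sqrt\vartheta\big)/\tau\le\varepsilon'.$$

The two phases use $O(1+\log(nU/\varepsilon)/\log m)$ steps, and hence time $O(\log(nU/\varepsilon))$.

If (1)–(5) is feasible, the infimum is at most $J^*$. Then $J\le J^*+\varepsilon'$ and $\sum w\le\varepsilon'$. We therefore report infeasibility if $\sum w>\varepsilon'$.

*Recovering the phasors.* Otherwise we treat all blocks in parallel. Consider the statement that a given box in $\mathbb R^8$ contains a vector satisfying (7). It involves a fixed number of real parameters. By the Tarski–Seidenberg theorem, it is equivalent to a fixed Boolean combination of polynomial inequalities, and so can be tested in constant time. Lemma 1 guarantees a solution, and bisection locates one to within $\varepsilon'$ in time $O(\log(U/\varepsilon'))$.

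Clip $v$ and $s$ to the limits (4). Rescale each computed phasor to have the clipped squared magnitude $v_j$. Align the blocks as in the proof of Theorem 1. The required rotations are products along paths of a tree, which pointer jumping computes in time $O(\log n)$. Define $S$ by (1) and (2).

Since $\underline v_j\ge1/U$, these operations change $s$, $S$ and $J$ by at most $(nU)^{O(1)}\varepsilon'$ from the values given by exact solutions of (7). For large enough $c_0$, this proves (a).

*Exact feasibility.* For (b), put $\zeta=\mu\varepsilon/(4L)$ and tighten (5) to $S_j\preceq s_j-\zeta(1+\mathrm i)$. After a shift of $s$, this is a problem of the same form.

In the relaxed problem, combine an optimal solution with the point of margin $\mu$, giving the latter weight $\zeta/\mu$. The combination satisfies the tightened constraints and has cost at most $J^*+\varepsilon/2$. By Theorem 1, the tightened VVC problem has optimal value at most $J^*+\varepsilon/2$.

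Apply (a) to it with accuracy $\zeta$. The result satisfies (5) and has cost at most $J^*+\varepsilon$. ∎

When $U$ and $1/\varepsilon$ are polynomial in $n$, the time bound is optimal up to a factor $\log\log n$ for algorithms that also report the cost. Take a path with $s=0$, $v=1$ and $\alpha_j\in\{0,1\}$. For $\varepsilon<1/2$, the reported cost determines $\sum_j\alpha_j$ and hence its parity. Computing parity on polynomially many processors requires time $\Omega(\log n/\log\log n)$, even with arbitrary local operations [18].

## V. CONCLUSION

Under load over-satisfaction, exactness extends from radial networks to networks built from uniform meshes with at most four terminals each. It can fail with five. On the same class, the VVC problem can be solved in parallel time logarithmic in the network size, the data bound and the inverse accuracy.

The results have two main limitations. Meshes cannot carry line flow limits or voltage limits at passive buses. Also, the exponent in the processor count is large, so Theorem 2 is a complexity bound rather than a practical solver. We leave open whether polylogarithmic time can be achieved with nearly linear total work.

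## REFERENCES

[1] M. Farivar, C. R. Clarke, S. H. Low and K. M. Chandy, "Inverter VAR control for distribution systems with renewables," *IEEE SmartGridComm*, 2011.

[2] S. Bose, D. F. Gayme, K. M. Chandy and S. H. Low, "Quadratically constrained quadratic programs on acyclic graphs with application to power flow," arXiv:1203.5599.

[3] L. Gan, N. Li, U. Topcu and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Automatic Control*, 2015.

[4] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[5] K. Lehmann, A. Grastien and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Systems*, 2016.

[6] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification, Parts I and II," *IEEE Trans. Power Systems*, 2013.

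[7] S. Sojoudi and J. Lavaei, "Physics of power networks makes hard optimization problems easy to solve," *IEEE PES General Meeting*, 2012.

[8] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. Power Systems*, 2012.

[9] S. Sojoudi and J. Lavaei, "Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure," *SIAM J. Optimization*, 2014.

[10] R. Madani, S. Sojoudi and J. Lavaei, "Convex relaxation for optimal power flow problem: Mesh networks," *IEEE Trans. Power Systems*, 2015.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[12] S. Dong, Y. T. Lee and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path," arXiv:2011.05365.

[13] D. Bienstock and G. Muñoz, "LP formulations for mixed-integer polynomial optimization problems," arXiv:1501.00288.

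[14] K. Dvijotham, M. Chertkov, P. Van Hentenryck, M. Vuffray and S. Misra, "Graphical models for optimal power flow," arXiv:1606.06512.

[15] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits and Systems I*, 2013.

[16] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, 1990.

[17] H. L. Bodlaender and T. Hagerup, "Parallel algorithms with optimal speedup for bounded treewidth," *SIAM J. Computing*, 1998.

[18] P. Beame and J. Håstad, "Optimal bounds for decision problems on the CRCW PRAM," *J. ACM*, 1989.
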